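# The price of MAP inference in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a posteriori (MAP) inference is suboptimal when the number of measurements $N$ is comparable to the number of unknowns $P$. For log-concave signal and noise, Advani and Ganguli argued that a smoothed version of MAP recovers the minimum mean squared error (MMSE). We ask how much there is to recover. For Gaussian measurements and additive noise, we determine the worst ratio of MAP error to MMSE over smooth, strongly log-concave signal and noise densities. The result holds up to universal constants at every measurement density $\alpha=N/P$ and every signal-to-noise ratio (SNR). The ratio is bounded except near $\alpha=1$. Maximized over SNR, it has order $(1-\alpha)^{-1/2}$ below this point and is asymptotic to $6/(\pi(\alpha-1))$ above it. At $\alpha=1$ it grows as $\mathrm{SNR}^{2/9}$. With Gaussian noise it is always bounded. We also find the exact learning curve of MAP near $\alpha=1$ at high SNR. Although MAP uses the true prior and the true likelihood, additional measurements can increase its error by an arbitrarily large factor.

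## 1 Introduction

Many experiments must estimate thousands of parameters from a similar number of trials. When a probabilistic model of the experiment is available, the usual estimate is the mode of the posterior. This choice seems safest for log-concave models, where the posterior has a single peak that convex optimization can find. In one dimension it is indeed safe. The mode lies within $\sqrt3$ standard deviations of the mean [17], so its squared error is at most four times the optimum. That argument does not extend to many dimensions.

We consider the model
$$\mathbf y=\mathbf X\mathbf s^0+\boldsymbol\epsilon,\qquad X_{\mu i}\overset{\text{iid}}{\sim}\mathcal N(0,1/P),\qquad N,P\to\infty,\quad N/P\to\alpha\in(0,\infty).$$
The signal and noise are independent of $\mathbf X$ and of each other. Their components are iid with densities $\exp(-f_s)$ and $\exp(-f_\epsilon)$ and standard deviations $\sigma_s$ and $\sigma_\epsilon$. We write $\nu=\sigma_\epsilon/\sigma_s$, so that $\mathrm{SNR}=\nu^{-2}$. The MMSE estimate is the posterior mean, while the MAP estimate minimizes
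$$F(\mathbf s)=\sum_{\mu=1}^N f_\epsilon(y_\mu-\mathbf x_\mu\cdot\mathbf s)+\sum_{i=1}^P f_s(s_i).$$

We call a density $\exp(-f)$ *regular* if $f$ is strongly convex and $f'$ is Lipschitz. Regularity makes the MAP estimate unique. We place no uniform bound on the curvatures, and every log-concave density is a limit of regular ones.

Advani and Ganguli [1] showed heuristically that a Gaussian smoothing of both densities, followed by an inverse Moreau envelope, turns MAP into an M-estimator that attains the MMSE. They illustrated the improvement on an example. How large can this improvement be?

Let $r^2$ and $b^2$ be the limiting per-component squared errors of MAP and of the posterior mean. We study the *price of MAP*,
$$R(\alpha,\nu)=\sup\{r^2/b^2:\ \text{regular signal and noise with }\sigma_\epsilon/\sigma_s=\nu\}.$$
Throughout, $\langle\cdot\rangle$ denotes expectation. The letter $C$ and the symbols $\lesssim$, $\asymp$ refer to universal constants unless we say otherwise.

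### 1.1 Related work and outline

Optimal convex losses and regularizers were derived in [1, 2, 3]. The error of a given convex M-estimator was characterized rigorously in [4, 5], and the MMSE in [6]. These characterizations are implicit equations, solved one model at a time. The gap between the *best* convex regularizer and Bayesian inference was studied in [7, 8], and posterior means were compared with maximum likelihood in particular models in [10].

The closest quantitative result we know is [9]. It shows that tuned ridge regression is within a factor $\min\{(1-\alpha)_+^{-1},J\sigma_\epsilon^2\}$ of the best ridge-regularized convex loss, where $J$ is the Fisher information of the noise. For log-concave MAP itself, [11, 12] give guarantees in Bregman divergence. We know of no earlier comparison of MAP error with the MMSE in this limit that is uniform over signal and noise.

Non-monotone learning curves are familiar for under-regularized least squares [13], where optimal tuning removes them [14]. For Gaussian signal and noise, that optimally tuned estimator is MAP. We show that its monotonicity does not extend to other log-concave noise.

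In section 2 we reduce both errors to scalar denoising problems. In section 3 we determine $R$, and in section 4 we compute both errors exactly near $\alpha=1$. Section 5 is a discussion. Proofs are in the supplementary material (SM) that follows it.

## 2 Formulations of MMSE and MAP performance through scalar denoising

Let $S$ have a regular density $\omega=\exp(-f)$. We observe $x=S+tZ$, where $Z$ is an independent standard Gaussian, and we denote the density of $x$ by $\omega_t$. Subscripts $s$ and $\epsilon$ indicate whether $S$ is a signal or a noise component.

### 2.1 From Bayesian integration to scalar posterior means

Define
$$D(t)=t^{-2}\langle\operatorname{Var}(S\mid x)\rangle,\qquad U(t)=1-D(t)=t^2J(\omega_t).$$
Here $J$ is Fisher information, and the last equality is Brown's identity. The Bayesian fixed point equations of [1] are
$$b^2=\tau_B^2D_s(\tau_B),\qquad D_s(\tau_B)=\alpha U_\epsilon(b).\tag{1}$$
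When written without arguments, $U_s,D_s,U_\epsilon,D_\epsilon$ denote their values at this fixed point.

### 2.2 From MAP inference to proximal maps

For $\lambda>0$, let
$$p(x)=\arg\min_v\Big[\frac{(x-v)^2}{2\lambda}+f(v)\Big],\qquad \psi(x)=x-p(x)=\lambda f'(p(x)).$$
Both maps are increasing and 1-Lipschitz, with $p'=1/(1+\lambda f''(p))$ almost everywhere. Evaluating them at $x=S+tZ$, we define
$$d=\langle p'\rangle,\quad u=1-d,\quad e=\frac{\langle(p-S)^2\rangle}{t^2},\quad c=\frac{\langle\psi^2\rangle}{t^2},\quad T=\frac{t^2}{\lambda},\quad W=\langle(p-S)f'(p)\rangle .$$
Since $(p-S)+\psi=tZ$, Gaussian integration by parts gives
$$W=T(d-e)=T(u-c).\tag{2}$$
Integration by parts with Cauchy–Schwarz, and optimality of the posterior mean, give
$$d^2\le e,\qquad u^2\le c\,U(t)\le c,\qquad D(t)\le e.\tag{3}$$

Now evaluate signal quantities at $(t,\lambda)=(\tau,\lambda_h)$ and noise quantities at $(r,\lambda_\eta)$. The MAP fixed point equations [2, 5] are
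$$r^2=\tau^2e_s,\qquad \tau^2d_s^2=\alpha r^2c_\epsilon,\qquad \lambda_\eta=\lambda_hd_s,\qquad d_s=\alpha u_\epsilon.\tag{4}$$
The next statement is essentially known. SM section E verifies it under our assumptions.

**Proposition.** *For regular signal and noise, (1) has a unique positive solution, and the per-component MMSE converges to $b^2$. System (4) has a positive solution, and for any such solution $P^{-1}\|\hat{\mathbf s}^{\rm MAP}-\mathbf s^0\|^2\to r^2$ in probability.*

We will use three consequences of these equations. First, (3) and (4) give
$$k:=\frac{e_s}{d_s}=\frac{u_\epsilon}{c_\epsilon}=\frac{T_\epsilon}{T_s},\qquad d_s\le k\le\frac1{u_\epsilon}.\tag{5}$$
Second, (2) gives $W_s=T_sd_s(1-k)$ and $\alpha W_\epsilon=T_sd_s(k-1)$, so
$$W_s+\alpha W_\epsilon=0.\tag{6}$$
Third, the two estimators obey balance equations of the same form:
$$u_s=1-\alpha+\alpha d_\epsilon,\qquad U_s=1-\alpha+\alpha D_\epsilon.\tag{7}$$

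## 3 A phase diagram for the price of MAP

**Theorem 1.** *Let $\Delta=|\alpha-1|$, with negative powers of zero read as $\infty$. For all $\alpha,\nu>0$,*
$$R(\alpha,\nu)\asymp\begin{cases}1+\min\{\nu^{-4/9},\ \Delta^{-1/2},\ \nu\Delta^{-2}\},&\alpha\le1,\\[3pt] 1+\min\{\nu^{-4/9}+\Delta\,\nu^{-4/3},\ \Delta^{-1}\},&\alpha\ge1.\end{cases}$$

In particular, the worst cases are as follows.

| Held fixed | Order of the largest $r^2/b^2$ |
|---|---|
| $\alpha<1$ | $(1-\alpha)^{-1/2}$ |
| $\alpha>1$ | $\alpha/(\alpha-1)$ |
| $\alpha=1$ and $\mathrm{SNR}\ge1$ | $\mathrm{SNR}^{2/9}$ |
| $\mathrm{SNR}\ge1$ | $\mathrm{SNR}^{1/3}$, reached at $\alpha-1\asymp\mathrm{SNR}^{-1/3}$ |

Away from $\alpha=1$, MAP is therefore within a constant of optimal, however skewed or sharp-edged the two densities are. This includes $\alpha\to0$, where the optimal M-estimator of [1] is smoothed the most.

The balance equations (7) give some intuition for the exponents. At $\alpha=1$ they read $u_s=d_\epsilon$ and $U_s=D_\epsilon$. For nearly uniform noise, the proximal map is nearly a projection onto an interval, so $d_\epsilon\approx\nu/r$. The posterior mean instead has $D_\epsilon\approx\nu^2/b^2$. A Gaussian signal has $u_s\approx r^2$ and $U_s\approx b^2$, which gives $r^2\approx\nu^{2/3}$ and $b^2\approx\nu$.

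Now truncate the Gaussian where its density has fallen to $\nu^{1/3}$. The resulting edge is too small to change the order of the MAP error, but it lowers $b^2$ to $\nu^{10/9}$. Theorem 1 says that no regular pair does worse at $\alpha=1$.

Just above $\alpha=1$ we can identify the constant, and we can also locate the cause of the divergence.

**Theorem 2.**

*(a) We have*
$$\lim_{\alpha\downarrow1}\ (\alpha-1)\sup_\nu R(\alpha,\nu)=\frac6\pi .$$
*The limit is approached by a Gaussian signal with nearly uniform noise.*

*(b) If the noise is Gaussian, then $r^2\le Cb^2$ for every regular signal, every $\alpha$ and every $\nu$.*

The smoothing in [1] changes a quadratic only by an additive constant. With Gaussian noise it therefore acts only on the regularizer, and its gain is bounded. With a Gaussian signal it acts only on the loss, and its gain is unbounded. In the example of part (a), even ordinary least squares, whose error is $\sigma_\epsilon^2/(\alpha-1)$, beats MAP by an unbounded factor.

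## 4 Determining the learning curves near $\alpha=1$

We now fix the shapes of both densities and let the noise level vanish.

**Theorem 3.** *Let the signal and a variable $\xi$ have regular $C^2$ densities of variance one. Let $J$ be the Fisher information of the signal and $m$ the mode of $\xi$, and put*
$$a_1=1/f_\xi''(m),\qquad a_2=\langle(\xi-m)^2\rangle.$$
*Take $\epsilon=\nu\xi$ and $\alpha=1+\nu z$, with $z\in\mathbb R$ fixed. Then as $\nu\to0$,*
$$\frac{b^2}\nu\to\ell_B,\qquad\frac{r^2}{\nu}\to\ell\,\frac{J\ell^2+a_2}{J\ell^2+a_1},$$
*where $\ell_B,\ell>0$ solve $1/\ell_B-J\ell_B=z=a_1/\ell-J\ell$. The limiting MAP error fails to be monotone in $z$ if and only if*
$$\kappa:=f_\xi''(m)\,\langle(\xi-m)^2\rangle>9.$$
*In that case its value at $z=0$ is at least $\sqrt\kappa/4$ times its value at some $z<0$.*

Near $\alpha=1$, MAP fits the data so closely that its residuals collapse onto the mode of the noise. It then treats the inverse curvature $a_1$ at that point as the noise variance. A flat-topped density makes it regularize too much, and a sharp peak makes it regularize too little. Smooth approximations to Laplace noise have arbitrarily large $\kappa$, so for them more data can hurt MAP by an arbitrarily large factor.

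## 5 Discussion

For additive log-concave noise, replacing MAP by Bayesian inference gains more than a constant factor only when the noise is weak and non-Gaussian and $N$ is close to $P$. In that regime the two errors can decay with different powers of the SNR.

The restriction to additive noise is needed. For any $\alpha\ge1$, erase each output independently with probability $1-1/\alpha$. The likelihood remains log-concave, and both estimators see an additive problem of density one. By Theorem 1, the price of MAP over the general channels of [1] is therefore infinite at every $\alpha\ge1$.

Our results take $P\to\infty$ first and assume iid Gaussian measurements. Except in Theorem 2(a), we have not optimized constants. The exact value of $\sup_\nu R(\alpha,\nu)$, and its analogue for correlated measurements, remain open.

## Supplementary material

### A Scalar inequalities

All quantities are invariant under translation of $S$, so we take $\langle S\rangle=0$. Let $\sigma$ be its standard deviation and $m$ its mode. In the proofs of this section we rescale to $\sigma=1$ and use these standard facts about log-concave densities [17, 18]:
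$$12^{-1/2}\le\omega(m)\le1,\qquad |m|\le\sqrt3,\qquad\langle f(S)\rangle\le f(m)+1.$$
The first two facts and convexity give $f(v)-f(m)\ge|v|/C-C$. Hence $\langle S^4\rangle\lesssim1$, and $\operatorname{sign}(v)f'(v)\ge1/C$ for $|v|\ge C$.

As in Le Cam's theory of estimation [16], we measure shifts by Hellinger distance:
$$B(h)=\int\sqrt{\omega(v)\omega(v+h)}\,dv,\qquad A(h)=2-2B(h).$$
By Prékopa's theorem $B$ is log-concave, and it is even. So $A$ is nondecreasing in $|h|$, and $B(\gamma h)\le B(h)^\gamma$ for $\gamma\ge1$. Subadditivity of $\sqrt A$ gives $A(\gamma h)\le(1+\gamma)^2A(h)$ for all $\gamma>0$.

**Lemma 1.**

*(a) $D$ decreases strictly and continuously from $1$ to $0$. Moreover $D(t)\asymp\sigma^2/(\sigma^2+t^2)$, and $1-C\sigma^2/t^2\le t^2D(t)/\sigma^2\le1$.*

*(b) $\min(1,t^2/\sigma^2)\lesssim U(t)\lesssim A(t)\le2t/\sigma$.*

*(c) $A(\gamma t)\gtrsim\min(1,\gamma A(t))$ for $\gamma\ge1$.*

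*Proof.* (a) Let $V=\operatorname{Var}(S\mid x)$ and $\beta=t^{-2}$. Then $\partial_\beta\langle V\rangle=-\langle V^2\rangle$ [19], and $V<1/\beta$ by the Brascamp–Lieb inequality. Thus $D=\beta\langle V\rangle$ increases strictly with $\beta$. Since $\langle V^2\rangle\le\langle S^4\rangle$, we also have $\langle V\rangle\ge1-C\beta$.

The best linear estimator gives $D\le1/(1+t^2)$. For the reverse bound, the differential entropy $H$ satisfies $H(S)\ge-\log\omega(m)\ge0$, so
$$\langle V\rangle\gtrsim\exp\big(2H(S\mid x)\big)=\exp\big(2H(S)+2H(tZ)-2H(x)\big)\ge\frac{t^2}{1+t^2}.$$
The limit $D(0+)=1$ follows from (b).

(b) The first bound follows from $D\le1/(1+t^2)$. For the second, write
$$2t\,\omega_t'(v)=\big\langle Z\,[\omega(v+tZ)-\omega(v-tZ)]\big\rangle.$$
Factoring the bracket as a difference of squares and applying Cauchy–Schwarz gives
$$t^2\omega_t'(v)^2\le\omega_t(v)\,\Big\langle Z^2\big(\sqrt{\omega(v+tZ)}-\sqrt{\omega(v-tZ)}\big)^2\Big\rangle .$$
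Hence $U(t)\le\langle Z^2A(2tZ)\rangle\lesssim A(t)$. This step holds for every log-concave density. Finally, $A(t)\le\|\omega(\cdot+t)-\omega\|_1\le2t\,\omega(m)$.

(c) We have $B(\gamma t)\le(1-A(t)/2)^\gamma\le\exp(-\gamma A(t)/2)$. ∎

The next lemma is the main tool. It holds for every value of $\lambda$, so we never need to solve (4).

**Lemma 2.** *For all $t,\lambda>0$:*

*(a) $W\ge-u$.*

*(b) $d^2\lesssim(2+W)\,\sigma/t$.*

*(c) $A(t)\lesssim W+2u$.*

*(d) If $W\le2d$, then $e\lesssim\sigma^2/t^2$ and $d\lesssim\sigma/t$.*

*(e) $-W\lesssim\sigma/t$.*

*Proof.* Below, $t_0\ge1$ denotes a sufficiently large universal constant.

(a) Let $G=\langle f(p)-f(S)\rangle$. Convexity, followed by integration by parts in $S$, gives
$$W\ge G\ge\langle f'(S)(p-S)\rangle=d-1.$$

(b) We have $\langle f(p)\rangle-f(m)\le W+1$, and therefore
$$\langle|p|\rangle\lesssim2+W.\tag{8}$$
The claim is trivial for $t\le1$. For $t\ge1$, the bound $|p|\le|m|+|x-m|$ gives
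$$t^2d^2=\langle Zp\rangle^2\le\langle|p|\rangle\langle Z^2|p|\rangle\lesssim(2+W)\,t.$$

(c) Fix $h$ and consider the midpoint maps $v_\pm(x)=(p(x)+x\mp h)/2$. They are increasing bijections of $\mathbb R$ with common derivative $1-\psi'/2$, and $v_--v_+=h$. Define the probability densities
$$\omega_\pm(x)=\omega(x\mp h),\qquad\chi_\pm(x)=\omega(v_\pm(x))\,\big(1-\psi'(x)/2\big).$$
Then $\|\sqrt{\omega_+}-\sqrt{\omega_-}\|_2^2=A(2h)$, while a change of variables gives $\|\sqrt{\chi_+}-\sqrt{\chi_-}\|_2^2=A(h)$. Also $A(2h)\ge A(h)(1+B(h))$. Relative entropy dominates this squared distance, so the triangle inequality yields
$$\sum_\pm\mathrm{KL}(\omega_\pm\|\chi_\pm)\ge\tfrac12\big(\sqrt{A(2h)}-\sqrt{A(h)}\big)^2\gtrsim A(h)B(h)^2.$$
On the other hand, convexity of $f$ and $-\log(1-\psi'/2)\le\psi'$ give
$$\mathrm{KL}(\omega_\pm\|\chi_\pm)\le\int\omega_\pm(x)\Big[\tfrac12\big(f(p(x))-f(x\mp h)\big)+\psi'(x)\Big]dx.$$
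Summing over signs and averaging over $h=tZ$, we obtain
$$\langle A(tZ)B(tZ)^2\rangle\lesssim G+2u\le W+2u.$$

If $t\le t_0$, restrict the average to $1/(4t_0)\le|Z|\le1/(2t_0)$. There $B(tZ)\ge1/2$ and $A(tZ)\gtrsim A(t)$, which proves the claim. If $t>t_0$, part (b) forces $W\ge1$ or $u\ge1/2$. By (a), either case gives $W+2u\ge1/2\ge A(t)/4$.

(d) By (3) it suffices to show $t\sqrt e\lesssim1$. Let $g(Z)=p(tZ)$. Since $p(x)-S-g=\psi(tZ)-\psi(x)$ has modulus at most $|S|$,
$$t\sqrt e\le\|g\|_2+1.\tag{9}$$
As $|g|\le t|Z|+2|m|$, we may assume $t>t_0$.

Suppose first that $e\le3d/4$. Then (2) and $W\le2d$ give $T\le8$. Whenever $|g|\ge C$, we have $t|Z|=|g|+\lambda|f'(g)|\ge\max(|g|,\lambda/C)$, and so $|g|\le CTZ^2$. Hence $\|g\|_2\lesssim1$.

Suppose instead that $e>3d/4$. Let $\varphi_t$ be the density of $tZ$. Jensen's inequality gives
$$\omega_t\ge\exp\!\big(-1/(2t^2)\big)\,\varphi_t.\tag{10}$$
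Thus $d_0:=\langle p'(tZ)\rangle\le d\exp(1/(2t^2))$, and $d$ is small by (b). Expanding $g$ in Hermite polynomials,
$$\operatorname{Var}g\le\tfrac12\big(\langle g'^2\rangle+\langle g'\rangle^2\big)\le\tfrac12t^2(d_0+d_0^2)\le\tfrac9{16}t^2d\le\tfrac34t^2e.$$
By (8), $|\langle g\rangle|\le\langle|p|\rangle+1\lesssim1$. So (9) gives $t\sqrt e\le\frac{\sqrt3}2t\sqrt e+C$, as required.

(e) By (a) we may assume $t>t_0$ and $W<0$. Then (2) and (d) give $d<e\lesssim t^{-2}$. Substituting $v=p(x)$ in the definition of $d$,
$$d=\int\omega_t\big(v+\lambda f'(v)\big)\,dv.\tag{11}$$
Since $\langle|f'(S)|\rangle=2\omega(m)\le2$, the set $\{|v|\le2,\ |f'(v)|\le8\}$ has probability at least $1/2$, and hence length at least $1/2$. If $\lambda\le t$, then (10) and (11) would give $d\gtrsim1/t$, a contradiction. So $\lambda>t$, and $-W\le t^2e/\lambda\lesssim1/t$. ∎

### B Upper bounds

Rescale so that $\sigma_s=1$ and $\sigma_\epsilon=\nu$. Put $K=r/b$. We may assume that $K$ exceeds a sufficiently large universal constant.

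#### B.1 Theorem 1

*Step 1: the Bayes error is small.* By (6) and Lemma 2(a), $W_s=-\alpha W_\epsilon\le\alpha u_\epsilon=d_s$. Lemma 2(d) then gives $r^2=\tau^2e_s\lesssim1$, so $b\lesssim1/K$. By Lemma 1(a,b), $\tau_B\asymp b$ and $U_s\lesssim A_s(b)\le2b$. In particular $\alpha U_\epsilon=1-U_s\ge1/2$, and so $\alpha\ge1/2$. Since $KA_s(b)\le2r\lesssim1$, Lemma 1(c) gives $KU_s\lesssim A_s(r)$.

*Step 2: the noise is small.* By (6) and Lemma 2(a),
$$\alpha W_\epsilon\le u_s\le1.\tag{12}$$
Also $\alpha u_\epsilon=d_s\le1$. Lemma 2(c) therefore gives
$$A_\epsilon(r)\lesssim1/\alpha\le2U_\epsilon\lesssim A_\epsilon(b).$$
For large $K$, Lemma 1(c) allows this only if $A_\epsilon(b)\gtrsim1$. Hence $\nu\lesssim b=r/K$, and $D_\epsilon\asymp\nu^2/b^2$.

Since $W_\epsilon\le2$, Lemma 2(b) now gives $d_\epsilon\le1/2$. By (4) and (5), $\alpha\le2$ and $r^2=kd_s\tau^2\le2\tau^2$. Applying Lemma 2(c) to the signal, we obtain
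$$KU_s\lesssim A_s(r)\lesssim A_s(\tau)\lesssim2u_s-\alpha W_\epsilon.\tag{13}$$

*Step 3: bounding the right side of (13).* Subtracting the two equations in (7) gives
$$u_s-U_s=\alpha(d_\epsilon-D_\epsilon).\tag{14}$$
If $u_s\ge2U_s$, or if $\alpha\ge1$, then $u_s\le2\alpha d_\epsilon$ by (14) or (7) respectively. In either case (12) gives $W_\epsilon\le2d_\epsilon$, and Lemma 2(d) gives $d_\epsilon\lesssim\nu/r$. It follows that $u_s\lesssim U_s+\nu/r$ always, and that $\Delta\le\alpha d_\epsilon\lesssim\nu/r$ when $\alpha\ge1$.

Insert this bound and Lemma 2(e) into (13). The term $U_s\lesssim A_s(r)/K$ can be absorbed, leaving
$$KU_s+r^2\lesssim A_s(r)\lesssim\nu/r.$$
In particular $r\lesssim\nu^{1/3}$. Since $\nu/r\asymp\sqrt{D_\epsilon}/K$, we have shown
$$\text{(i) }K^2\lesssim\frac{\sqrt{D_\epsilon}}{U_s},\qquad\text{(ii) }K^2\lesssim\nu^{-4/3}D_\epsilon,\qquad\text{(iii) }K^2\lesssim\frac{D_\epsilon}{\Delta^2}\ \text{ if }\alpha>1.$$

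*Step 4: the exponents.* Suppose that $\alpha\le1$, or that $\alpha>1$ and $U_s\ge\Delta$. Then (7) gives $U_s\gtrsim D_\epsilon+\Delta$, so (i) yields
$$K^2\lesssim\min(D_\epsilon^{-1/2},\Delta^{-1/2}).$$
Multiplying $K^4\lesssim1/D_\epsilon$ by (ii) gives $K^2\lesssim\nu^{-4/9}$. As $\Delta\le1$, these bounds suffice for $\alpha>1$. For $\alpha\le1$ we also have $\Delta\le U_s\lesssim b$, so (i) gives $K^2\lesssim\nu/(bU_s)\lesssim\nu\Delta^{-2}$.

In the remaining case, $\alpha>1$ and $U_s<\Delta$. Then $D_\epsilon\asymp\Delta$ by (7), and (ii) and (iii) give $K^2\lesssim\min(\Delta\nu^{-4/3},\Delta^{-1})$. ∎

#### B.2 Theorem 2(a)

Since $6/\pi>1$, it suffices to consider a sequence of models with $\alpha\downarrow1$ and $K^2\ge1/\Delta$. Eventually only the last case of Step 4 is possible, and (i) gives $U_s\lesssim\Delta^{3/2}$. Hence $D_\epsilon\sim\Delta$ by (7).

Now change units so that $\sigma_\epsilon=1$. Lemma 1(a) gives $b^2\sim1/\Delta$, so $r\gtrsim1/\Delta$. We know that $d_\epsilon\ge\Delta/\alpha$ and $W_\epsilon\le2d_\epsilon$. Lemma 2(d) gives $e_\epsilon\lesssim r^{-2}=o(d_\epsilon)$, so (2) implies $\lambda_\eta\gtrsim r^2$.

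Let $\zeta=r^{-1/4}$ and split the integral (11) at the interval $I=\{|f_\epsilon'|\le\zeta\}$, which contains the mode $m$. On $I$ the noise density is at least $12^{-1/2}\exp(-\zeta|v-m|)$. Therefore $1-\exp(-\zeta|I|)\le\sqrt{12}\,\zeta$, which gives $|I|\le\sqrt{12}+o(1)$.

The integrand in (11) is at most $1/(r\sqrt{2\pi})$. The complement of $I$ contributes at most
$$\Pr\big(|\psi(x)|>\lambda_\eta\zeta\big)\le\frac{\langle(x-m)^2\rangle}{\lambda_\eta^2\zeta^2}\lesssim r^{-3/2}.$$
Thus $\Delta\le\alpha d_\epsilon\le(\sqrt{6/\pi}+o(1))/r$. With $b^2\sim1/\Delta$, this gives $\Delta K^2\le6/\pi+o(1)$. ∎

#### B.3 Theorem 2(b)

For Gaussian noise, $d_\epsilon=\nu^2/(\nu^2+\lambda_\eta)$ and $W_\epsilon=u_\epsilon d_\epsilon(T_\epsilon-1)\ge-d_\epsilon$. By (13) and (14), $KU_s\lesssim U_s+d_\epsilon$. So for large $K$ we have $U_s\le d_\epsilon$, and (14) gives both $u_s\lesssim d_\epsilon$ and $D_\epsilon\lesssim d_\epsilon$.

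Now (12) gives $W_\epsilon\lesssim d_\epsilon$. Since $u_\epsilon\ge1/2$, this means $T_\epsilon\lesssim1$. Hence
$$D_\epsilon\lesssim d_\epsilon\le\nu^2/\lambda_\eta\lesssim\nu^2/r^2\asymp D_\epsilon/K^2,$$
and $K\lesssim1$. ∎

### C Matching examples

By (2), (4) and (5), $c_s=u_s+d_s(k-1)\le u_s+\alpha d_\epsilon$. Therefore (3) gives
$$u_s^2\le U_s(\tau)\,(u_s+\alpha d_\epsilon),\qquad \tau^2D_s(\tau)\le r^2.\tag{15}$$
Every signal below has $f_s''\ge1$, so $\lambda_\eta=\lambda_hd_s\le1$. For $\alpha>1$, (7) gives $\Delta\le\alpha D_\epsilon$, and so
$$b^2\le\alpha\sigma_\epsilon^2/\Delta.\tag{16}$$
We omit normalizing constants from all potentials.

#### C.1 Theorem 1

Gaussian pairs have $r=b$, so $R\ge1$. We may therefore assume that $\nu$ and $\Delta$ are below a small universal constant.

*The signal.* Take $j\in[\nu^{1/3},1]$, and define $L\ge0$ by $\exp(-L^2/2)=j$. We claim that the standard Gaussian conditioned on $v\le L$ satisfies
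$$jt\lesssim U(t)\lesssim jt+t^2\qquad(0<t\le1).\tag{17}$$
Up to a bounded factor, the square root of its density is $\exp(-\min(v,L)^2/4)-\sqrt j\,\mathbf 1_{v>L}$. The derivative of the first term is bounded in $L^2(\mathbb R)$. So $A(t)\lesssim t^2+jt$, which proves the upper bound.

For the lower bound, integration by parts and Cauchy–Schwarz give
$$\Pr(x>L)^2\le J(\omega_t)\,\langle(x-L)_+^2\rangle\le U(t)\Pr(x>L).$$
The last step holds because $S\le L$, and the overshoot of $Z$ above a nonnegative level has conditional second moment at most one. Finally, $\Pr(x>L)\ge\Pr(S>L-t)\Pr(Z>1)\gtrsim jt$.

Now take the regular potential $f_s(v)=v^2/2+n(v-L)_+^2$. As $n\to\infty$, its function $U_s(\cdot)$ converges to that of the truncated Gaussian by dominated convergence. Monotonicity makes the convergence uniform on $[\nu^2,1]$. Fix $n$ so large that (17) holds on this interval and $1\lesssim\sigma_s\le1$.

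*The noise.* Take $f_\epsilon(v)=v^2/2+(|v|-w)_+^2/(2w^2)$. For $w\le1$ its standard deviation is continuous in $w$ and of order $w$. Choose $w\asymp\nu$ so that $\sigma_\epsilon/\sigma_s=\nu$.

*The Bayes error.* Since $b\le\tau_B$, (7) gives $U_s(b)\lesssim(1-\alpha)_++\nu^2/b^2$. Applying (17) if $b\ge\nu^2$, and trivially otherwise,
$$b\lesssim(1-\alpha)_+/j+(\nu^2/j)^{1/3}.\tag{18}$$

*The MAP error.* Since $\lambda_\eta\le1$, we have $p_\epsilon'\ge1/2$ on $[-w,w]$. Hence $d_\epsilon\gtrsim\min(1,\nu/r)$. If $u_s<\alpha d_\epsilon/2$, then (7) gives $\alpha d_\epsilon<2(\alpha-1)$. Otherwise (15) gives $\alpha d_\epsilon\le6U_s(\tau)$.

Suppose $r\le\nu^{1/3}$. Then $r\le j$, and $\tau\lesssim r$ by (15) and Lemma 1(a). So (17) yields
$$\min(1,\nu/r)\lesssim(\alpha-1)_++j\max(r,\nu^2).$$
The right side is small, which forces $r>\nu$. It follows that
$$r\gtrsim\min\big\{\sqrt{\nu/j},\ \nu/(\alpha-1)_+\big\}.\tag{19}$$
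This bound is trivial when $r>\nu^{1/3}$, so it always holds.

*The choice of $j$.* For $\alpha\le1$, (18) and (19) give
$$r^2/b^2\gtrsim\min\{\nu j\,\Delta^{-2},\ (\nu j)^{-1/3}\}.$$
Let $\nu j$ be the point of $[\nu^{4/3},\nu]$ nearest to $\Delta^{3/2}$. The minimum is $\nu^{-4/9}$ at the left endpoint, $\Delta^{-1/2}$ in the interior, and $\nu\Delta^{-2}$ at the right endpoint.

For $\alpha>1$, take $j=\nu^{1/3}$. Then (16), (18) and (19) give
$$r^2\gtrsim\min\{\nu^{2/3},\nu^2\Delta^{-2}\},\qquad b^{-2}\gtrsim\nu^{-10/9}+\Delta\nu^{-2}.$$
Multiplying these bounds completes the proof of Theorem 1. ∎

#### C.2 Theorem 2(a)

Take a standard Gaussian signal and $f_\epsilon(v)=wv^2/2+(|v|-w)_+^2/(2w^3)$. Fix $\alpha>1$ and let $w\to0$. Then $\epsilon/w$ converges in law to a variable $Y$ uniform on $[-1,1]$, and $\sigma_\epsilon^2\sim w^2/3$.

Suppose $r/w\to\rho<\infty$ along a subsequence. By (15), $\tau\to0$ and then $u_s\to0$. So (7) gives $d_\epsilon\to\Delta/\alpha$. Since $p_\epsilon'\ge1/(1+w)$ on $[-w,w]$,
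$$\Pr(|Y+\rho Z|\le1)\le\Delta/\alpha.$$
The left side decreases from $1$ as $\rho$ grows, and is asymptotic to $\sqrt{2/\pi}/\rho$. Hence $\liminf r/w\ge\rho_\alpha$, where $\rho_\alpha\sim\sqrt{2/\pi}/\Delta$ as $\alpha\downarrow1$. By (16),
$$\sup_\nu R(\alpha,\nu)\ge\frac{3\Delta\rho_\alpha^2}{\alpha}\sim\frac{6}{\pi\Delta}.\qquad∎$$

### D Proof of Theorem 3

In this section constants may depend on $z$ and on the two fixed densities.

*The MAP error.* The curvature bounds give
$$u_s\asymp\frac{\lambda_h}{1+\lambda_h}\asymp\lambda_\eta,\qquad d_\epsilon\asymp\frac{\nu^2}{\nu^2+\lambda_\eta}.$$
Equation (7) reads $\alpha d_\epsilon-u_s=\nu z$, which forces $\lambda_\eta\asymp\nu$. Thus $u_s\asymp d_\epsilon\asymp\nu$. By (4) and (5), $\lambda_h\sim\lambda_\eta$, $k\to1$ and $\tau\sim r$. Using (2), equation (6) becomes
$$u_s+\alpha kd_\epsilon=c_s+\alpha ke_\epsilon.\tag{20}$$

The maps $\psi_s$ and $p_\epsilon$ are $O(\nu)$-Lipschitz. The first vanishes at the signal mode, and the second fixes $\nu m$. So the right side of (20) is $O(\nu^2(1+r^2)/r^2)$, which forces $r^2=O(\nu)$. Consequently $p_s(S+\tau Z)\to S$ and $p_\epsilon(\epsilon+rZ)/\nu\to m$ in mean square. Since $\langle f_s''(S)\rangle=\langle f_s'(S)^2\rangle=J$, we obtain
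$$u_s\sim J\lambda_\eta,\qquad d_\epsilon\sim a_1\nu^2/\lambda_\eta,\qquad r^2c_s\sim J\lambda_\eta^2,\qquad r^2e_\epsilon\sim a_2\nu^2.$$
Now (7) gives $\lambda_\eta/\nu\to\ell$, and (20) gives the stated limit of $r^2/\nu$.

*The Bayes error.* Lemma 1 and $U_s(t)\le Jt^2$ give $U_s\asymp b^2$ and $D_\epsilon\asymp\nu^2/(\nu^2+b^2)$. So (7) forces $b^2\asymp\nu$. Since $J(\omega_t)\to J$ as $t\to0$, we get $U_s\sim Jb^2$. Lemma 1(a) gives $D_\epsilon\sim\nu^2/b^2$. Hence $b^2/\nu\to\ell_B$.

*Monotonicity.* The variable $y=J\ell^2/a_1$ decreases from $\infty$ to $0$ as $z$ increases, and equals $1$ at $z=0$. The limiting MAP error is proportional to
$$E(y)=\sqrt y\,\frac{y+\kappa}{y+1}.$$
The derivative $E'(y)$ has the sign of $y^2+(3-\kappa)y+\kappa$. This is negative for some $y>0$ exactly when $\kappa>3$ and $(\kappa-1)(\kappa-9)>0$, that is, when $\kappa>9$. Finally,
$$\frac{E(1)}{E(\kappa)}=\frac{(1+\kappa)^2}{4\kappa^{3/2}}\ge\frac{\sqrt\kappa}4.\qquad∎$$

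### E Proof of the Proposition

Let $M_0\le f_s'',f_\epsilon''\le M_1$, and put $\theta=M_1/(M_0+M_1)<1$. Constants here may depend on the model.

*Existence of a solution to (4).* Given $T\ge0$ and $\lambda_\eta\in\Lambda:=[((1+\alpha)M_1)^{-1},M_0^{-1}]$, define successively
$$r^2=T\lambda_\eta,\quad\lambda_h=\frac{\lambda_\eta}{\alpha u_\epsilon},\quad\tau^2=\frac{\langle\psi_\epsilon^2\rangle}{\alpha u_\epsilon^2},\quad\lambda'=\lambda_hd_s,\quad T'=\frac{\langle(p_s-S)^2\rangle}{\lambda'}.$$
Since $M_0/2\le u_\epsilon/\lambda_\eta\le M_1$, we have $\lambda'\in\Lambda$. With $m$ the relevant mode, we have $\psi_\epsilon^2\le\theta(x-m)\psi_\epsilon$ and $(p_s-m)^2\le(x-m)(p_s-m)$. Gaussian integration by parts then gives
$$\langle\psi_\epsilon^2\rangle\le\theta r^2u_\epsilon+O(1+r),\qquad\langle(p_s-S)^2\rangle\le\tau^2d_s+O(1+\tau).$$
Thus $T'\le\theta T+O(1+\sqrt T)$. For large $T_1$, the continuous map $(T,\lambda_\eta)\mapsto(T',\lambda')$ sends $[0,T_1]\times\Lambda$ into itself. Brouwer's theorem gives a fixed point. It solves (4), with $\tau>0$ and $r\ge\tau d_s>0$.

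*Convergence of the MAP error.* We follow the method of [4, 20]. Start from $\hat{\mathbf s}_0=p_s(\mathbf s^0+\tau\mathbf Z)$, with $\mathbf Z$ an independent standard Gaussian vector, and iterate
$$\mathbf v_n=\mathbf y-\mathbf X\hat{\mathbf s}_n+\psi_\epsilon(\mathbf v_{n-1}),\qquad\mathbf h_n=\hat{\mathbf s}_n+d_s^{-1}\mathbf X^T\psi_\epsilon(\mathbf v_n),\qquad\hat{\mathbf s}_{n+1}=p_s(\mathbf h_n),$$
omitting the memory term at $n=0$.

This is approximate message passing with Lipschitz nonlinearities, so state evolution [15, Theorem 1] applies. It states that, for pseudo-Lipschitz empirical averages, $\mathbf v_n-\boldsymbol\epsilon$ and $\mathbf h_n-\mathbf s^0$ behave as centered Gaussian sequences independent of the noise and signal. Their covariances are the limits of
$$P^{-1}(\hat{\mathbf s}_n-\mathbf s^0)\cdot(\hat{\mathbf s}_l-\mathbf s^0)\qquad\text{and}\qquad P^{-1}d_s^{-2}\,\psi_\epsilon(\mathbf v_n)\cdot\psi_\epsilon(\mathbf v_l),$$
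respectively. By (4), the variances stay at $r^2$ and $\tau^2$.

For centered jointly Gaussian $Z_1,Z_2$ of equal variance, a Hermite expansion gives
$$\langle(g(Z_1)-g(Z_2))^2\rangle\le\langle(Z_1-Z_2)^2\rangle\,\langle g'(Z_1)^2\rangle.$$
So each iteration contracts the limiting mean squared increments by a factor of at most $\alpha d_s^{-2}\langle\psi_\epsilon'^2\rangle\langle p_s'^2\rangle\le\theta$. The identities $\psi=\lambda f'(p)$ and $\lambda_\eta=\lambda_hd_s$ give
$$\|\nabla F(\hat{\mathbf s}_n)\|\le M_1\|\mathbf X\|\,\|\mathbf v_n-\mathbf v_{n-1}\|+\lambda_h^{-1}\|\hat{\mathbf s}_n-\hat{\mathbf s}_{n-1}\|.$$
The function $F$ is $M_0$-strongly convex, and $\|\mathbf X\|$ is bounded with probability tending to one. Hence $P^{-1}\|\hat{\mathbf s}_n-\hat{\mathbf s}^{\rm MAP}\|^2\to0$ in probability as $P\to\infty$ and then $n\to\infty$. The MAP error therefore tends to $r^2$.

*Convergence of the MMSE.* As $\tau_B$ increases, $b$ increases. By Lemma 1(a), $D_s(\tau_B)$ falls strictly from $1$ to $0$ while $\alpha U_\epsilon(b)$ rises from $0$. So (1) has a unique solution.

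Let $\mathbf y_\delta$ be $\mathbf y$ with extra independent Gaussian noise of variance $\delta>0$, and let $b_\delta$ solve (1) for that model. Monotonicity and continuity give $b_\delta\to b$ as $\delta\to0$.

Theorems 1 and 2 of [6] apply to this model, because the signal and noise have all moments and the channel is informative, continuous, and has a Gaussian component. They state that the replica formula is optimized at a solution of (1). They also state that, when the optimizer is unique, a posterior sample $\mathbf s$ satisfies $P^{-1}|\mathbf s\cdot\mathbf s^0|\to\langle(s_1^0)^2\rangle-b_\delta^2$ in probability.

The pair $(\mathbf s,\mathbf s^0)$ has the law of two independent posterior samples. The posterior is $M_0$-strongly log-concave, so by the Poincaré inequality their overlap concentrates at $P^{-1}\|\bar{\mathbf s}_\delta\|^2\ge0$, where $\bar{\mathbf s}_\delta$ is the posterior mean. Uniform integrability then shows that the MMSE given $\mathbf y_\delta$ tends to $b_\delta^2$.

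It remains to remove $\delta$. Talagrand's inequality for strongly log-concave measures [21] gives the first bound below. The second holds because $H(\mathbf y\mid\mathbf X)\le H(\mathbf y_\delta\mid\mathbf X)$, and the third follows from de Bruijn's identity:
$$\frac{M_0}2\big\langle\|\bar{\mathbf s}_0-\bar{\mathbf s}_\delta\|^2\big\rangle\le I(\mathbf s^0;\mathbf y\mid\mathbf y_\delta,\mathbf X)\le N\big[H(\epsilon+\sqrt\delta Z)-H(\epsilon)\big]\le\frac{N\delta M_1}2.$$
The two per-component MMSEs thus differ by $O(\delta)$, uniformly in $P$. Letting $\delta\to0$ completes the proof. ∎

## References

[1] M. Advani and S. Ganguli. An equivalence between high dimensional Bayes optimal inference and M-estimation. *NIPS*, 2016. arXiv:1609.07060.

[2] M. Advani and S. Ganguli. Statistical mechanics of optimal convex inference in high dimensions. *Physical Review X*, 6:031034, 2016.

[3] D. Bean, P. Bickel, N. El Karoui, and B. Yu. Optimal M-estimation in high-dimensional regression. *PNAS*, 2013.

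[4] D. Donoho and A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probability Theory and Related Fields*, 2016.

[5] C. Thrampoulidis, E. Abbasi, and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. arXiv:1601.06233.

[6] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019. arXiv:1708.03395.

[7] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603.

[8] B. Tan, A. Yang, and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

[9] H. Taheri, R. Pedarsani, and C. Thrampoulidis. Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. arXiv:2006.08917.

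[10] M. Sáenz and P. Sur. Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

[11] M. Burger and F. Lucka. Maximum-a-posteriori estimates in linear inverse problems with log-concave priors are proper Bayes estimators. arXiv:1402.5297.

[12] M. Pereyra. Revisiting maximum-a-posteriori estimation in log-concave models. arXiv:1612.06149.

[13] T. Hastie, A. Montanari, S. Rosset, and R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 2022.

[14] P. Nakkiran, P. Venkat, S. Kakade, and T. Ma. Optimal regularization can mitigate double descent. *ICLR*, 2021.

[15] R. Berthier, A. Montanari, and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Information and Inference*, 2020. arXiv:1708.03950.

[16] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1973.

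[17] N. Johnson and C. Rogers. The moment problem for unimodal distributions. *Annals of Mathematical Statistics*, 1951.

[18] M. Fradelizi. Hyperplane sections of convex bodies in isotropic position. *Beiträge zur Algebra und Geometrie*, 1999; S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory*, 2011.

[19] D. Guo, Y. Wu, S. Shamai, and S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Transactions on Information Theory*, 2011.

[20] M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Transactions on Information Theory*, 2012.

[21] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 2000.
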